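# STABILITY OF MULTISTAGE STOCHASTIC PROGRAMS VIA ONE-DIMENSIONAL DISTRIBUTION FUNCTIONS: SHARP EXPONENTS

Claude

*Autonomous unpublished manuscript*

We study multistage stochastic programs with individual probability constraints, driven by an autoregressive sequence whose innovations have dimension $s\ge2$. We determine how strongly the one-dimensional projections of the innovation law control the optimal value, assuming relatively complete recourse and exponential tails.

Consider a linear program with random right-hand sides and $d$ state variables, and let every projection change by at most $\delta$ in the Wasserstein metric. Then the optimal value changes by at most $C\delta^\gamma$ times a logarithmic factor, plus a multiple of the change in the quantiles, where
$$\gamma=\min\Big\{1,\frac4{\min(d,s)+2}\Big\}.$$
With at least two random periods this exponent cannot be increased. For convex and for Lipschitz data the sharp exponents are $2/(s+1)$ and $2/(s+2)$. The constants and the power of the logarithm depend on the program.

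*Keywords:* multistage stochastic programming, individual probability constraints, autoregressive sequence, stability, sliced Wasserstein distance, empirical estimates

*AMS Subject Classification:* 90C15, 90C31

## 1. INTRODUCTION

Multistage stochastic programs are used in energy planning, finance and logistics (see e.g. [17]). The law of the random element is usually replaced by a sample or a set of scenarios, and the resulting change of the optimal value has to be bounded. Standard bounds use multivariate Wasserstein-type distances and their refinements (see [7, 13, 14, 18]). In dimension $s>2$, an empirical measure with $N$ atoms generally converges in the Wasserstein metric only at the rate $N^{-1/s}$ [5].

Kaňková [10] proposed to avoid this difficulty for autoregressive sequences and individual probability constraints. Her bound contains only quantiles and integrals of differences of one-dimensional distribution functions. These are easy to evaluate and converge at the rate $N^{-1/2}$. However, the bound uses only the coordinate marginals, and it fails when the components are dependent (Section 3). This leaves the question of how far one-dimensional distribution functions can control a multistage program.

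We answer the question up to logarithmic factors, using projections in all directions and assuming relatively complete recourse and exponential tails. For linear programs with random right-hand sides the approach succeeds, with a Hölder exponent bounded below in terms of the number of state variables alone. The exponent is one for two-stage programs and for programs with at most two state variables, whatever the dimension of the noise. It can be smaller than one with three stages, three state variables and three random components. With a nonlinear Lipschitz autoregression the dependence on $s$ returns, even for one state variable.

The closest earlier result known to us is the inequality of Bobkov and Götze [2]. For laws on a ball, it bounds the Wasserstein distance by the largest distance between projections raised to the power $2/(s+2)$. Our upper bound for Lipschitz data is essentially theirs. The comparison for uniformly averaged directions is studied in [4].

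Passing from projections to the Fourier transform follows the idea of Barron [1]. The two-stage case is closely related to the known decay of Fourier transforms of polytopes [3], and dyadic decompositions in several directions come from hyperbolic cross approximation [6].

Our main contribution is the multistage linear case, in which the cost-to-go functions need not be piecewise linear. Their Hessians nevertheless stay in a fixed, finitely generated cone. This gives a reverse Hadamard inequality, through which the integral of the Hessian determinant controls every frequency component.

## 2. MATHEMATICAL DEFINITIONS

Throughout, $s\ge2$ and $|\cdot|$ is the Euclidean norm. Let
$$\xi^k=H(\xi^{k-1})+\varepsilon^k,\qquad k=1,\dots,M,\tag{2.1}$$
where $\xi^0$ is known and the innovations $\varepsilon^k\in\mathbb R^s$ are independent with a common law $F$.

A state $y\in\mathbb R^d$, $d\ge0$, holds everything that is passed from one period to the next. In period $k$ a decision $x$ is taken, then $\varepsilon^k$ is observed, and then the next state $y'$ is chosen. For a given initial state $y^0$, the optimal value is $\varphi_F(M)=g^0_F(y^0)$, where $g_F^M=0$ and
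$$g_F^{k-1}(y)=\inf_{x\in\mathcal K_F^k(y)}\mathrm E_F\inf_{y'\in\mathcal D^k(y,x,\varepsilon^k)}\big\{c^k(y,x,\varepsilon^k,y')+g^k_F(y')\big\}.\tag{2.2}$$
For levels $\alpha_i\in(0,1)$, the constraint sets are
$$\begin{aligned}\mathcal K^k_F(y)&=\bigcap_{i=1}^s\big\{x\in X^k:\ P_F\{(A^kx-a^k(y))_i\le\varepsilon_i^k\}\ge\alpha_i\big\},\\ \mathcal D^k(y,x,z)&=\{y'\in\mathbb R^d:\ B^ky'\le b^k(y,x,z)\}.\end{aligned}\tag{2.3}$$

We fix $K\ge1$ and use the following assumptions.

**A.1** The sets $X^k\subset\mathbb R^n$ are nonempty polytopes. $A^k$ and $B^k$ are matrices, and $B^ky'\le0$ only for $y'=0$. The functions $a^k,b^k,c^k$ are globally Lipschitz.

**A.2** There are sets $Y^0\ni y^0,Y^1,\dots,Y^M$, possibly depending on $F$, with the following property. For $y\in Y^{k-1}$ the set $\mathcal K_F^k(y)$ is nonempty, and $\emptyset\ne\mathcal D^k(y,x,z)\subset Y^k$ for each of its points $x$ and $F$-almost every $z$.

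**A.3** $\int e^{|z|/K}\,\mathrm dF(z)\le2$.

A law satisfying A.2 and A.3 is called *admissible*. A program satisfying A.1 is called *Lipschitz*. It is *convex* if, in addition, $a^k,b^k$ are affine and $c^k$ is convex. A convex program is *linear* if each $c^k$ is a maximum of finitely many affine functions. To these classes we assign the exponents
$$\gamma=\begin{cases}\min\{1,\ 4/(\min(d,s)+2)\}&\text{for linear programs},\\ 2/(s+1)&\text{for convex programs},\\ 2/(s+2)&\text{for Lipschitz programs}.\end{cases}\tag{2.4}$$

**Remark.**

1. The sequence (2.1) enters by storing the forecast $H(\xi^k)$ in the state. Its update is written as pairs of inequalities in $\mathcal D^k$. An affine $H$ preserves linearity and needs as many state variables as the rank of its linear part. A Lipschitz $H$ gives a Lipschitz program.
2. Taking the whole history as the state gives the model of [10], with polytopes $X^k$ and constraints that are linear in the current decision.
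3. In a linear program with random right-hand sides, recourse variables that are not passed on can be eliminated into $c^k$ and $\mathcal D^k$. They do not count in $d$. Two-stage programs correspond to $M=1$, $d=0$.

For a unit vector $\theta$, let $F_\theta$ be the distribution function of $\theta\cdot\varepsilon^1$. We put
$$W_\theta(F,G)=\int_{-\infty}^{\infty}|F_\theta(t)-G_\theta(t)|\,\mathrm dt,\qquad W(F,G)=\sup_{|\theta|=1}W_\theta(F,G).$$
The first quantity is the Wasserstein distance of the projections [16]. It equals the supremum of $\int h(\theta\cdot z)\,\mathrm d(F-G)$ over 1-Lipschitz functions $h$. The second is known as the max-sliced Wasserstein distance.

## 3. PROBLEM ANALYSIS

Let $q_F$ be the vector of quantiles $q_{F,i}=\max\{t:P_F\{t\le\varepsilon_i^1\}\ge\alpha_i\}$. As in [10],
$$\mathcal K_F^k(y)=\{x\in X^k:\ A^kx\le a^k(y)+q_F\}.\tag{3.1}$$
Thus the probability constraints depend only on the coordinate marginals.

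The same is not true of the objective. Let $F$ be uniform on $[0,1]^2$ and $G$ uniform on its diagonal. The marginals coincide, but the expectations of $|z_1-z_2|$ are $1/3$ and $0$. Hence Proposition 2 of [10], on which the stability bounds of that paper rest, needs a further hypothesis, such as independence of the components under both laws.

No finite set of directions removes this obstacle. The function $c(z)=\max(0,z_1,z_2)$ satisfies $(\partial_1+\partial_2)c=1-\mathbf 1\{z_1<0,\,z_2<0\}$. Consequently $-\partial_1\partial_2(\partial_1+\partial_2)c$ is the unit mass at the origin. Given directions $\theta_1,\dots,\theta_l$ in the plane, take nonzero $v_j\perp\theta_j$ and a test function $\rho$ with $\partial_{v_1}\cdots\partial_{v_l}\rho(0)\ne0$. The signed density
$$\partial_{v_1}\cdots\partial_{v_l}\partial_1\partial_2(\partial_1+\partial_2)\rho$$
has zero projection on every $\theta_j$, while its integral against $c$ is nonzero. Its normalized positive and negative parts therefore have the same $l$ projections and different expected costs.

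We shall use all directions. They enter the upper bounds only through the inequality
$$|\widehat F(\omega)-\widehat G(\omega)|\le|\omega|\,W_{\omega/|\omega|}(F,G)\tag{3.2}$$
for characteristic functions, which follows by integration by parts.

## 4. SOME DEFINITIONS AND AUXILIARY ASSERTIONS

### 4.1. Convex functions with finitely many directions of curvature

For a finite set $\mathcal E\subset\mathbb R^l$, let $\Gamma(\mathcal E)$ be the closed cone of matrices $\sum_{e\in\mathcal E}a_e\,ee^\top$ with $a_e\ge0$.

**Definition 1.** A convex Lipschitz function $V$ on $\mathbb R^l$ belongs to $\mathcal C(\mathcal E)$ if $\nabla^2(V*\rho)$ takes values in $\Gamma(\mathcal E)$ for every smooth, compactly supported probability density $\rho$.

Particular cones of this kind occur in discrete convex analysis and inventory theory [12, 19]. Here we allow the cone to change from stage to stage.

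**Lemma 1.**

1. A maximum of finitely many affine functions belongs to $\mathcal C(\mathcal E)$, where $\mathcal E$ consists of the differences of their gradients.
2. $\mathcal C(\mathcal E)$ is closed under sums and under finite expectations of uniformly Lipschitz functions. If $V\in\mathcal C(\mathcal E)$, then $u\mapsto V(Pu+p)$ belongs to $\mathcal C(P^\top\mathcal E)$.
3. If $f\in\mathcal C(\mathcal E)$ and $V(u)=\inf_wf(u,w)$ is finite, then $V\in\mathcal C(\mathcal E')$ for a finite set $\mathcal E'$ determined by $\mathcal E$.

*Proof.* Pointwise convergence of finite convex functions is locally uniform, so the condition on the Hessian passes to limits. Assertion 2 follows by smoothing.

For assertion 1, approximate $\max_j\ell_j$ by $\tau\log\sum_je^{\ell_j/\tau}$. Its Hessian is
$$\tau^{-1}\sum_{i<j}p_ip_j(\nabla\ell_i-\nabla\ell_j)(\nabla\ell_i-\nabla\ell_j)^\top,\qquad p_j=e^{\ell_j/\tau}\Big/\sum_ie^{\ell_i/\tau}.$$

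For assertion 3 it suffices to eliminate one scalar variable $w$. Add the vector $(0,1)$ to $\mathcal E$. Replace $f$ by a mollification plus $\tau w^2$; the infima converge to $V$ as the mollification radius and $\tau$ tend to zero. The new infimum is smooth, and its Hessian is the Schur complement of a matrix $\sum a_eee^\top$. Writing $e=(e',e'')$ with scalar $e''$, this complement equals
$$\frac1{2\sum_ea_e(e'')^2}\sum_{e,h\in\mathcal E}a_ea_h\,(h''e'-e''h')(h''e'-e''h')^\top .$$
Take for $\mathcal E'$ the vectors $h''e'-e''h'$. □

**Lemma 2.** Let $A\in\Gamma(\mathcal E)$.

1. For every unit vector $v$ we have $|Av|\le C\,v^\top Av$, where $C$ depends only on $\mathcal E$ and $v$.
2. If $A$ is positive definite, then $\mathcal E$ contains a basis whose normalized dual basis $v_1,\dots,v_l$ satisfies $\prod_jv_j^\top Av_j\le C\det A$, where $C$ depends only on $\mathcal E$.

*Proof.* The nonzero numbers $|e\cdot v|$ are bounded away from zero. Hence $|e|\,|e\cdot v|\le C(e\cdot v)^2$, which gives assertion 1.

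For assertion 2, choose a basis $e_1,\dots,e_l$ in $\mathcal E$ that maximizes $\prod_ja_{e_j}$. The maximum is positive. If $e\cdot v_j\ne0$, then $e$ can replace $e_j$ in the basis, so $a_e\le a_{e_j}$. Therefore $v_j^\top Av_j\le Ca_{e_j}$. Finally, $\det A\ge\det(e_1,\dots,e_l)^2\prod_ja_{e_j}$. □

### 4.2. One-stage estimates

**Proposition 1.** Let $\mathcal V$ be one of the following families of functions on $\mathbb R^s$, and let $\gamma$ be the corresponding exponent in (2.4).

1. (Linear case.) The functions
$$V(z)=\min_{y\in\mathbb R^d}\Big\{\max_{j\le J}\ell_j(z,y)+U(y)\Big\},\qquad U\in\mathcal C(\mathcal E_0),\tag{4.1}$$
for which the minimized expression tends to infinity as $|y|\to\infty$. The set $\mathcal E_0$ and the gradients of the affine functions $\ell_j$ are fixed. Their constant terms are arbitrary.
2. (Convex case.) The convex functions with a fixed Lipschitz constant.
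3. (Lipschitz case.) All functions with a fixed Lipschitz constant.

For every $\delta\in(0,\frac12]$ there is a probability measure $\pi_\delta$ on the unit sphere, depending only on $\mathcal V$ and $\delta$, with the following property. If $F,G$ satisfy A.3 and
$$\int W_\theta(F,G)^2\,\pi_\delta(\mathrm d\theta)\le K\delta^2,\tag{4.2}$$
then
$$\sup_{V\in\mathcal V}\Big|\int V\,\mathrm d(F-G)\Big|\le C\delta^\gamma\log^\kappa(1/\delta).$$
The constants $C,\kappa$ depend only on $\mathcal V$ and $K$.

The proof is in Part 1 of the Appendix.

## 5. MAIN RESULTS

### 5.1. Stability results

**Theorem 1.** Let a linear, convex or Lipschitz program be given, and let $\gamma$ be defined by (2.4). There are constants $C,\kappa$, depending only on the program and $K$, such that
$$|\varphi_F(M)-\varphi_G(M)|\le C\,\delta^\gamma\log^\kappa(1/\delta)+C\sum_{i=1}^s|q_{F,i}-q_{G,i}|\tag{5.1}$$
for all $\delta\in(0,\frac12]$ and all admissible $F,G$ with $W(F,G)\le\delta$.

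The condition $W(F,G)\le\delta$ can be weakened to (4.2), for a probability measure $\pi_\delta$ determined by the program and $\delta$.

**Theorem 2.** Let $s\ge2$, $d\ge0$, $M\ge2$ and the levels $\alpha_i$ be given. Each of the three classes contains a program with the following property. For some $K$ there are admissible laws $F_j,G_j$, supported in a fixed ball, such that $q_{F_j}=q_{G_j}$, $W(F_j,G_j)\to0$ and
$$\frac{|\varphi_{F_j}(M)-\varphi_{G_j}(M)|}{W(F_j,G_j)^\beta}\longrightarrow\infty\qquad\text{for every }\beta>\gamma .$$
In the Lipschitz class with $d\ge1$, the program can be chosen so that $H$ is its only nonlinear ingredient.

Theorems 1 and 2 are proved in Parts 2 and 3 of the Appendix.

**Remark.**

1. Theorem 1 needs neither densities nor independent components. In the linear case $\gamma$ does not depend on $s$ once $s\ge d$. The constants $C$ and $\kappa$ may depend on $s$ and $M$.
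2. Condition (4.2) can be checked with one-dimensional integrals alone. For fixed $F,G$, draw $\lceil\delta^{-2}\log(1/\eta)\rceil$ independent directions from $\pi_\delta$. If all of them give $W_\theta\le\delta$, then $\pi_\delta\{W_\theta>\delta\}\le\delta^2$ with confidence $1-\eta$. Since A.3 gives $W_\theta\le2K$, condition (4.2) then holds with $1+4K^2$ in place of $K$.

### 5.2. Empirical estimates results

Theorem 1 transfers one-dimensional convergence rates to the optimal value, regardless of how the approximating law is produced.

**Theorem 3.** Let a linear, convex or Lipschitz program be given, let $F$ be admissible, and let $\tau>0$. Suppose that random laws $F_N$ satisfy the following conditions:

1. $F_N$ is admissible with probability tending to one,
2. $\sup_\theta\mathrm E\,W_\theta(F,F_N)^2=O(N^{-2\tau})$,
3. $N^\tau|q_F-q_{F_N}|$ is bounded in probability.

Then
$$P\{N^\beta|\varphi_F(M)-\varphi_{F_N}(M)|>t\}\longrightarrow0\qquad\text{for all }t>0,\ \beta\in(0,\gamma\tau).$$

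*Proof.* Take $\delta=N^{-\tau'}$ with $\beta/\gamma<\tau'<\tau$. By Fubini's theorem and Markov's inequality, (4.2) holds with probability tending to one. Now apply (5.1). □

For the empirical law of an independent sample, condition 2 holds with $\tau=\frac12$, because
$$(\mathrm EW_\theta^2)^{1/2}\le N^{-1/2}\int\sqrt{F_\theta(1-F_\theta)}\,\mathrm dt.$$
Under conditions 1 and 3, linear programs with $\min(d,s)\le2$ thus have the full range $\beta<\frac12$ considered in [10].

Theorem 2 limits what can be deduced from the projections alone. It does not bound the rate of independent sampling, which can also be studied by uniform laws of large numbers [15].

## APPENDIX

### Part 1. One-stage estimates

*Proof of Proposition 1.* Put $\mu=F-G$ and normalize $V(0)=0$. In each family the Lipschitz constants are bounded. The sign $\lesssim$ hides a factor $C\log^\kappa(1/\delta)$. Let $\mathbb B$ be the ball about the origin of radius $T=16\log^2(1/\delta)$.

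**Step 1. Decomposition.** Fix an even Schwartz function $\phi$ on $\mathbb R$ such that $\widehat\phi=1$ on $[-1,1]$, $\widehat\phi=0$ outside $[-2,2]$, and $|\phi(t)|\le Ce^{-\sqrt{|t|}}$. One may take for $\widehat\phi$ a Gevrey cut-off of order $3/2$ (see [9], Chapter 1).

Put $\psi(t)=\phi(t)-\frac12\phi(t/2)$. All moments of $\psi$ vanish. Hence its first two primitives $\psi_1,\psi_2$, taken from $-\infty$, are $O(e^{-\sqrt{|t|}/2})$. For a function $\chi$ on $\mathbb R$, let $[\chi]_{v,\lambda}$ be the image of the measure $\chi(t)\,\mathrm dt$ under $t\mapsto tv/\lambda$.

Let $v_1,\dots,v_m$ be unit vectors that include the coordinate vectors. In cases 2 and 3 no others are needed. For case 1 they are chosen in Step 3.

Let $\lambda^*$ be the power of two in $[1/\delta,2/\delta)$. For $\bar\lambda\in\{1,2,4,\dots,\lambda^*\}^m$, let $\Theta_{\bar\lambda}$ be the convolution of $m$ factors. The $i$th factor is $[\psi]_{v_i,\lambda_i}$ if $\lambda_i>1$, and $[\phi]_{v_i,1}$ otherwise. Put $V_{\bar\lambda}=V*\Theta_{\bar\lambda}$.

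The sum of all $\Theta_{\bar\lambda}$ telescopes to the convolution of the measures $[\phi]_{v_i,\lambda^*}$. Therefore $|V-\sum V_{\bar\lambda}|\le C\delta$. There are $O(\log^m(1/\delta))$ terms, so it suffices to prove that
$$\Big|\int V_{\bar\lambda}\,\mathrm d\mu\Big|\lesssim\delta^\gamma\qquad\text{for every }\bar\lambda.$$

Write $\lambda=\max_i\lambda_i$. For a subspace $E$ spanned by some of the $v_i$, let $\Lambda_E$ be the minimum of $\prod_{i\in I}\lambda_i$ over the bases $(v_i)_{i\in I}$ of $E$. Put $\Lambda=\Lambda_{\mathbb R^s}$. The set
$$R_{\bar\lambda}=\{\omega:\ |v_i\cdot\omega|\le4\lambda_i,\ i=1,\dots,m\}$$
has volume at most $C\Lambda$, and $|\omega|\le C\lambda$ on it. Define $\pi_\delta$ as the law of $\omega/|\omega|$ when $\bar\lambda$ is chosen uniformly and $\omega$ is uniform in $R_{\bar\lambda}$.

Let $\mu_{\bar\lambda}$ be the density of the convolution of $\mu$ with all $[\phi]_{v_i,2\lambda_i}$. The Fourier transform of this kernel is bounded, vanishes outside $R_{\bar\lambda}$, and equals one on the support of $\widehat\Theta_{\bar\lambda}$. Thus $\int V_{\bar\lambda}\,\mathrm d\mu=\int V_{\bar\lambda}\mu_{\bar\lambda}\,\mathrm dz$, and
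$$\|\mu_{\bar\lambda}\|_1\le C,\qquad\|\mu_{\bar\lambda}\|_2\lesssim\delta\lambda\Lambda^{1/2},\qquad\int_{\mathbb R^s\setminus\mathbb B}(1+|z|)|\mu_{\bar\lambda}|\le C\delta.\tag{S.1}$$
The second estimate follows from Plancherel's theorem, (3.2) and (4.2). The third follows from $\int e^{\sqrt{|z|}/2}|\mu_{\bar\lambda}|\le C$, a consequence of A.3 and the decay of $\phi$.

Since $|V_{\bar\lambda}(z)|\le C(1+|z|)$, only the integral over $\mathbb B$ matters. If $\lambda=1$, it is $\lesssim\delta$ by the Cauchy–Schwarz inequality. From now on let $\lambda>1$. As $V$ is Lipschitz and $\int\psi=0$,
$$|V_{\bar\lambda}|\le C/\lambda.\tag{S.2}$$

Suppose that $V$ is convex. Let $\Phi$ be the probability density proportional to $(1+t^2)^{-2}$, and let $\bar\Theta$ be the convolution of all $[\Phi]_{v_i,\lambda_i}$. The function
$$\bar V=V*\bar\Theta+\tfrac12|z|^2$$
is smooth and strongly convex, and $|\nabla\bar V|\le CT$ on $\mathbb B$. We claim that
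$$\lambda\lambda_i\,|V_{\bar\lambda}|\le C\,\partial_{v_i}^2\bar V\tag{S.3}$$
whenever $\lambda_i=\lambda$, and for every $i$ if $V\in\mathcal C(\mathcal E)$.

For $\lambda_i=1$ the claim follows from (S.2). Otherwise choose $j$ with $\lambda_j=\lambda$, taking $j=i$ if possible. Replacing $\psi$ by its primitives gives
$$\Theta_{\bar\lambda}=(\lambda\lambda_i)^{-1}\partial_{v_j}\partial_{v_i}\Theta',\qquad|\Theta'|\le C\bar\Theta .$$
It remains to use the inequality of measures $|\partial_{v_j}\partial_{v_i}V|\le C\partial^2_{v_i}V$. For $j=i$ this is convexity. For $V\in\mathcal C(\mathcal E)$ it follows from assertion 1 of Lemma 2.

**Step 2. Cases 2 and 3.** In case 3, (S.2) gives $\|V_{\bar\lambda}\|_{L_2(\mathbb B)}\lesssim\lambda^{-1}$. Since $\Lambda\le\lambda^s$, (S.1) yields
$$\int_{\mathbb B}|V_{\bar\lambda}\mu_{\bar\lambda}|\lesssim\min\{\lambda^{-1},\delta\lambda^{s/2}\}\le\delta^{2/(s+2)}.$$

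In case 2, integrate (S.3) along lines in a direction $v_i$ with $\lambda_i=\lambda$. This gives $\|V_{\bar\lambda}\|_{L_1(\mathbb B)}\lesssim\lambda^{-2}$, and with (S.2) we obtain $\|V_{\bar\lambda}\|_{L_2(\mathbb B)}\lesssim\lambda^{-3/2}$. Hence
$$\int_{\mathbb B}|V_{\bar\lambda}\mu_{\bar\lambda}|\lesssim\min\{\lambda^{-1},\delta\lambda^{(s-1)/2}\}\le\delta^{2/(s+1)}.$$

**Step 3. The directions in case 1.** Put $r=\max\{2,\min(d,s)\}$, so that $\gamma=4/(r+2)$.

We may assume that $U$ is strictly convex. Indeed, add the coordinate vectors to $\mathcal E_0$, add $\eta\sum_i\sqrt{1+y_i^2}$ to $U$, and let $\eta\downarrow0$ at the end. The minimizer in (4.1) is then unique and continuous in $z$. By Lemma 1, $V\in\mathcal C(\mathcal E)$ for a set $\mathcal E$ depending only on the family. We include the coordinate vectors in $\mathcal E$.

For a nonempty $\sigma\subset\{1,\dots,J\}$, let $L_\sigma\subset\mathbb R^{s+d}$ be the subspace on which the linear parts of $\ell_j$, $j\in\sigma$, coincide. Put $N_\sigma=\{z:(z,0)\in L_\sigma\}$. The projection of $L_\sigma$ to $\mathbb R^s$ is an orthogonal sum $N_\sigma\oplus E'_\sigma$ with $\dim E'_\sigma\le\min(d,s)$. Fix a subspace $E_\sigma\supset E'_\sigma$ of dimension $r$.

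Besides the coordinate vectors, the list $v_1,\dots,v_m$ contains, for every $\sigma$:

- a basis of $N_\sigma$;
- the normalized dual basis, in $E_\sigma$, of every basis of $E_\sigma$ formed by orthogonal projections of vectors of $\mathcal E$.

This list depends only on the family.

**Step 4. Localization.** Let $Q=\{\sum_it_iv_i:|t_i|\le1/\lambda_i\}$. We show that there are points $p_\sigma$ such that
$$|V_{\bar\lambda}|\le C\delta\ \text{ on }\mathbb B\setminus\Omega,\qquad\Omega=\mathbb B\cap\bigcup_\sigma(p_\sigma+E_\sigma+CTQ).\tag{S.4}$$

Put $S=\{i:\lambda_i>1\}$. Call $\sigma$ *exceptional* if $N_\sigma$ contains no $v_i$ with $i\in S$. Let $Z_\sigma$ be the projection to $\mathbb R^s$ of the affine set on which all $\ell_j$, $j\in\sigma$, coincide. It is empty or has the form $p_\sigma+N_\sigma+E'_\sigma$, where $p_\sigma$ is orthogonal to both subspaces. Let $Z$ be the union of the $Z_\sigma$ with exceptional $\sigma$.

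Take $z_0\notin Z$, let $y_0$ be the minimizer in (4.1), and let $\sigma$ be the set of indices attaining the maximum at $(z_0,y_0)$. Then $z_0\in Z_\sigma$, so $v_i\in N_\sigma$ for some $i\in S$. Near $(z_0,y_0)$ only indices from $\sigma$ attain the maximum, and the corresponding $\ell_j$ have a common slope $a$ in the direction $(v_i,0)$. Continuity of the minimizer gives $V(z+tv_i)=V(z)+at$ for $z$ near $z_0$ and small $t$. Consequently the distribution $\big(\prod_{i\in S}\partial^2_{v_i}\big)V$ is supported in $Z$.

Let $\chi$ be smooth, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. In $\Theta_{\bar\lambda}$ replace $\phi$ by $\phi\,\chi(\cdot/T)$ and $\psi$ by $(\psi_2\,\chi(\cdot/T))''$. On $\mathbb B$ this changes $V_{\bar\lambda}$ by at most $Ce^{-\sqrt T/4}=C\delta$. The new kernel is obtained by applying $\prod_{i\in S}\partial_{v_i}^2$ to a measure supported in $TQ$. Its convolution with $V$ therefore vanishes outside $Z+TQ$.

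For exceptional $\sigma$, the chosen basis of $N_\sigma$ consists of vectors with $\lambda_i=1$. A point of $Z_\sigma$ within distance $CT$ of the origin has its $N_\sigma$-component of length at most $CT$. That component lies in $C'TQ$, which proves (S.4).

**Step 5. The determinant estimate.** Fix $E=E_\sigma$ and restrict $\bar V$ to a translate $E+z$. The Hessian $A$ of the restriction is positive definite and lies in the cone generated by the projections of $\mathcal E$ to $E$. Assertion 2 of Lemma 2 and (S.3) give
$$\Lambda_E\,(\lambda|V_{\bar\lambda}|)^r\le C\det A .$$
The gradient of the restriction is injective and bounded by $CT$ on $\mathbb B$. By the change of variables formula, the integral of $\det A$ over $(E+z)\cap\mathbb B$ is at most $CT^r$. Thus
$$\int_{(E+z)\cap\mathbb B}|V_{\bar\lambda}|^r\lesssim\lambda^{-r}\Lambda_E^{-1}.\tag{S.5}$$

The projection of $Q$ to $E^\perp$ is a zonotope. Its volume is at most $C\sum_I\prod_{i\in I}\lambda_i^{-1}$, where $I$ runs over the index sets whose vectors project to a basis of $E^\perp$. Each such set completes any basis of $E$ to a basis of $\mathbb R^s$. Hence this volume is at most $C\Lambda_E/\Lambda$. For $r=s$ we read the volume as one.

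Integrate (S.5) over the translates that meet $p_\sigma+E+CTQ$, and sum over $\sigma$. Using $\Lambda_E\le\lambda^r$ for the second estimate, we obtain
$$\|V_{\bar\lambda}\|_{L_r(\Omega)}\lesssim\lambda^{-1}\Lambda^{-1/r},\qquad\operatorname{vol}\Omega\lesssim\lambda^r/\Lambda.\tag{S.6}$$

**Step 6. Conclusion.** By (S.1) and (S.4), it remains to bound $I=\int_\Omega|V_{\bar\lambda}\mu_{\bar\lambda}|$. Hölder's inequality, (S.1) and (S.6) give two estimates:
$$\begin{aligned}I&\le\|V_{\bar\lambda}\|_{L_r(\Omega)}\,(\operatorname{vol}\Omega)^{1/2-1/r}\,\|\mu_{\bar\lambda}\|_2\ \lesssim\ \delta\lambda^{r/2-1},\\ I&\le\|V_{\bar\lambda}\|_{L_r(\Omega)}\,\|\mu_{\bar\lambda}\|_1^{1-2/r}\,\|\mu_{\bar\lambda}\|_2^{2/r}\ \lesssim\ \delta^{2/r}\lambda^{2/r-1}.\end{aligned}$$
Use the first for $\lambda\le\delta^{-2/(r+2)}$ and the second otherwise. In both ranges $I\lesssim\delta^{4/(r+2)}$. □

### Part 2. The multistage recursion

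*Proof of Theorem 1.* Hoffman's theorem [8] states that for every matrix $B$ there is a constant $h$ such that
$$\operatorname{dist}(u,\{u':Bu'\le b\})\le h\,\|(Bu-b)_+\|_1$$
whenever the set is nonempty. Hence minimizing an $L$-Lipschitz function over that set is equivalent to unconstrained minimization with the penalty $\rho\|(Bu-b)_+\|_1$, for any $\rho>hL$. If $Bu\le0$ forces $u=0$, the case $b=0$ shows that the penalized function tends to infinity with $|u|$, for every $b$.

Let $\Delta_F^k(y,x)$ be the sum of the violations of the inequalities in (3.1), including those defining $X^k$. Put $\tilde g_F^M=0$ and
$$\begin{aligned}V_F^k(y,x,z)&=\min_{y'\in\mathbb R^d}\big\{c^k(y,x,z,y')+\rho_k\|(B^ky'-b^k(y,x,z))_+\|_1+\tilde g_F^k(y')\big\},\\ \tilde g_F^{k-1}(y)&=\min_{x\in\mathbb R^n}\big\{\mathrm E_FV_F^k(y,x,\varepsilon^k)+\rho'_k\Delta_F^k(y,x)\big\}.\end{aligned}$$
Choose $\rho_M,\rho'_M,\rho_{M-1},\dots$ successively as above. By backward induction, these numbers and the Lipschitz constants of $V_F^k$ and $\tilde g^k_F$ can be taken independent of $F$. The same induction and A.2 give $\tilde g_F^k=g_F^k$ on $Y^k$. In particular, $\varphi_F(M)=\tilde g^0_F(y^0)$.

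For a convex program all these functions are convex. For a linear program, Lemma 1 shows inductively that $\tilde g_F^k\in\mathcal C(\mathcal E_k)$. The sets $\mathcal E_k$ do not depend on $F$, because $F$ enters only through expectations and constant terms.

Thus, for each $k$, the functions $V_F^k(y,x,\cdot)$ belong to a single family of Proposition 1 as $y$, $x$ and $F$ vary. Let $\pi_\delta$ be the average of the $M$ corresponding measures. Condition (4.2) for this average implies it for each of them, with $MK$ in place of $K$.

Put $e_k=\sup_y|\tilde g_F^k(y)-\tilde g_G^k(y)|$. Then $e_M=0$ and
$$e_{k-1}\le e_k+\sup_{y,x}\Big|\int V_F^k(y,x,z)\,\mathrm d(F-G)(z)\Big|+\rho'_k\|q_F-q_G\|_1 .$$
Proposition 1 and summation over $k$ give (5.1). □

### Part 3. Sharpness of the exponents

Let $2\le r\le s$ and identify $\mathbb R^r$ with the first $r$ coordinates of $\mathbb R^s$. Near $u^0=(1,0,\dots,0,1)\in\mathbb R^r$ write $u=\rho\,(v,1)$ with $v\in\mathbb R^{r-1}$, and put
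$$w(u)=|v|^2=(u_1^2+\dots+u_{r-1}^2)/u_r^2 .$$
The level sets of $w$ are cones. This makes the projections of an oscillation in $w$ particularly small.

Let $\nu$ be the law of $u$ when $\rho$ and $v$ are independent with smooth densities $\chi_1$ and $\chi_2$. We take their supports so small that $\nu$ is concentrated near $u^0$ and $\rho,|v|\in[\frac12,2]$. Since $\nabla_vw\ne0$ there, integration by parts gives
$$\int f\,e^{i\lambda w}\,\mathrm d\nu=O(\lambda^{-l})\qquad\text{for every smooth }f\text{ and every }l.\tag{S.7}$$
Define $\mu_\lambda=(\cos\lambda w-\int\cos\lambda w\,\mathrm d\nu)\,\nu$. This signed measure has total mass zero.

**Lemma S.1.** For $\lambda\ge2$, $|\theta|\le1$ and every 1-Lipschitz function $h$,
$$\Big|\int h(\theta\cdot u)\,\mathrm d\mu_\lambda\Big|\le C\lambda^{-(r+2)/2}\log\lambda .$$

*Proof.* We may assume that $h$ is smooth and $h(0)=0$. By (S.7) it suffices to estimate $\int h(\theta\cdot u)e^{i\lambda w}\,\mathrm d\nu$.

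Put $\tilde h(t)=\int h(\rho t)\chi_1(\rho)\,\mathrm d\rho$. Then $|\tilde h'|\le C$, and
$$\tilde h''(t)=-\frac1t\int h'(\rho t)\,(\rho^2\chi_1)'\,\mathrm d\rho$$
gives $|\tilde h''(t)|\le C/|t|$. After a rotation of $v=(v_1,v')$, the integral becomes
$$\int\tilde h(av_1+\theta_r)\,e^{i\lambda|v|^2}\chi(v)\,\mathrm dv,\qquad0\le a\le1.$$
Here $\chi$ is supported in $\frac12\le|v|\le2$, and its derivatives are bounded uniformly in $\theta$.

Split $\chi$ smoothly into a part supported in $|v_1|\le\frac14$ and a part $\chi^*$ supported in $|v_1|\ge\frac18$. On the first part $|v'|\ge\frac14$, so integration by parts in $v'$ gives $O(\lambda^{-l})$ for every $l$. This part is absent if $r=2$.

For the second part put $A(v_1)=\int e^{i\lambda|v'|^2}\chi^*\,\mathrm dv'$. By stationary phase ([9], Section 7.7), $A$, $A'$ and $A''$ are $O(\lambda^{-(r-2)/2})$. The function $f(v_1)=\tilde h(av_1+\theta_r)$ and its derivative are bounded on the support of $A$, and $|f''(v_1)|\le C/|v_1-v_*|$ for some $v_*$. One integration by parts gives
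$$\Big|\int fA\,e^{i\lambda v_1^2}\,\mathrm dv_1\Big|=\frac1{2\lambda}\Big|\int(fA/v_1)'\,e^{i\lambda v_1^2}\,\mathrm dv_1\Big|.$$
Estimate the last integral directly on $|v_1-v_*|\le1/\lambda$, and integrate by parts once more elsewhere. The total is at most $C\lambda^{-2}\lambda^{-(r-2)/2}\log\lambda$. □

*Proof of Theorem 2.* Every law below has an atom at the origin of mass greater than all $\alpha_i$ and $1-\alpha_i$. Hence all its quantiles are zero. We take $A^k=0$ and $a^k=0$. Unless stated otherwise, $X^k=\{0\}$, $\mathcal D^k=\{0\}$ and $c^k=0$. The supports stay in a fixed ball, so all the laws are admissible for some $K$.

In the first three examples we specify a signed measure $\mu$ of total mass zero. The laws $F,G$ are $p\mu^-$ and $p\mu^+$, for a small fixed $p>0$, completed by mass at the origin.

**Linear programs with $\gamma=1$.** Take $c^1=z_1$. Let $\mu$ be the difference of the unit masses at the points $1+1/j$ and $1$ of the first axis. Both $W$ and the difference of the optimal values equal $p/j$.

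**Lipschitz programs.** Take $r=s$. On the support of $\nu$ put
$$f=\sum_{i\ge1}i^{-2}2^{-i}\cos(2^iw),$$
and extend $f$ to a Lipschitz function on $\mathbb R^s$ with $f(0)=0$. Let $\mu=\mu_{2^j}$. By (S.7), $\int f\,\mathrm d\mu=(\frac12+o(1))j^{-2}2^{-j}$. By Lemma S.1, $W\le Cj\,2^{-j(s+2)/2}$. The cost $c^1=f(z)$ proves the assertion.

If $d\ge1$, take instead $H=(f,0,\dots,0)$, $\xi^0=0$ and the objective $\xi_1^2$. The value is $\int(f+z_1)\,\mathrm dF$, and the contribution of $z_1$ to the difference is negligible by (S.7).

**Convex programs.** Take $c^1=(|z|-1)_+$. Let $\sigma_\rho$ be the uniform law on the sphere of radius $\rho$. For small $\tau>0$ put
$$\mu=\sum_{j=0}^s(-1)^j\binom sj\sigma_{1+(1-j)\tau}.$$
Then $\int c^1\,\mathrm d\mu=\tau$.

Every projection of $\sigma_\rho$ has the distribution function $S(t/\rho)$, where $S'(t)$ is proportional to $(1-t^2)^{(s-3)/2}$ on $(-1,1)$. The distribution function of a projection of $\mu$ is an $s$th difference of $S(t/\rho)$ in $\rho$. It vanishes for $|t|>1+\tau$, and it is $O(\tau^{(s-1)/2})$ for $1-2s\tau\le|t|\le1+\tau$. For the remaining $t$ it is $O(\tau^s(1-|t|)^{(s-1)/2-s})$. Integration gives $W\le C\tau^{(s+1)/2}$, as required.

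**Linear programs with $r=\min(d,s)\ge3$.** We first construct the expected cost that we wish to obtain. For a scalar $x$ let
$$\Psi(u,x)=\tfrac12x^2u_r^2-x(u_1^2+\dots+u_{r-1}^2)+C_0|u|^2.$$
Then
$$\Psi(u,x)=\Psi(u,w(u))+\tfrac12u_r^2\,(x-w(u))^2.\tag{S.8}$$
Choose $C_0$ so large that the Hessian of $\Psi$ at $(u^0,1)$ is positive definite.

Put $\zeta=(u-u^0,x-1)$. Powers of linear forms span the homogeneous polynomials of each degree. Hence the terms of $\Psi$ of degree at least three in $\zeta$ form a sum of univariate polynomials in finitely many linear forms. Include $x-1$ among these forms. Give each form a small positive quadratic term, and write the remaining positive definite quadratic part as a sum of squares. We obtain
$$\Psi=\text{an affine function}+\sum_{j=1}^m\Psi_j(e_j\cdot\zeta),\qquad e_m\cdot\zeta=x-1,$$
where all $\Psi_j''$ are positive on some interval $[-\tau,\tau]$ with $\tau\le1$.

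Choose a closed interval $X$ around $1$ and a neighbourhood $\mathcal U$ of $u^0$ such that $w(\mathcal U)\subset X$ and $|e_j\cdot\zeta|\le\tau/2$ on $\mathcal U\times X$. Take $\nu$ supported in $\mathcal U$.

In the first period the program stores $u=(\varepsilon_1^1,\dots,\varepsilon^1_r)$ in the state. In the second it chooses $x\in X$ and pays
$$c^2(u,x,z)=\ell(u,x)+\sum_{j=1}^m(10j+e_j\cdot\zeta-z_1)_+ ,$$
where the affine function $\ell$ is fixed below.

Let $F^0$ consist of the measure $p\nu$, of the densities $p\Psi_j''(t)$ at the points $10j+t$, $|t|\le\tau$, of the first axis, and of the remaining mass at the origin. Here $p>0$ is small and fixed. The second derivative of $t\mapsto\mathrm E(t-\varepsilon_1)_+$ is the first marginal law. We can therefore choose $\ell$ so that $\mathrm E_{F^0}c^2=p\Psi$ on $\mathcal U\times X$. The program is now fixed.

Let $\chi$ be smooth, supported in $(-\tau,\tau)$ and equal to one on $[-\tau/2,\tau/2]$. Obtain $F^\lambda$ from $F^0$ by adding
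$$p\,\eta\,\lambda^{-2}\big(\chi(t)\cos\lambda(t+1)\big)''$$
to the $m$th density. For a small fixed $\eta\le\frac18$, this is a probability law for all $\lambda\ge1$. On $\mathcal U\times X$,
$$\mathrm E_{F^\lambda}c^2=p\big(\Psi(u,x)+\eta\lambda^{-2}\cos\lambda x\big).$$
Minimize over $x$, using (S.8), $u_r\ge\frac12$ and $|\cos\lambda x-\cos\lambda w|\le\lambda|x-w|$. On the support of $\nu$ this gives
$$\big|p^{-1}g^1_{F^\lambda}(u)-\Psi(u,w(u))-\eta\lambda^{-2}\cos\lambda w(u)\big|\le2\eta^2\lambda^{-2}.$$
By (S.7),
$$\int g^1_{F^\lambda}\,\mathrm d\mu_\lambda\ge p\,\eta\,\lambda^{-2}\big(\tfrac12-2\eta-o(1)\big).$$

Put $G^\lambda=F^\lambda+\frac p2\mu_\lambda$, which is a probability law. Lemma S.1 gives
$$W(F^\lambda,G^\lambda)\le C\lambda^{-(r+2)/2}\log\lambda .$$
This is $o(\lambda^{-2})$ because $r\ge3$. The cost $c^2$ depends on $z$ only through $z_1$, so $|g^1_{G^\lambda}-g^1_{F^\lambda}|\le m\,W(F^\lambda,G^\lambda)$ everywhere. Consequently, for some $c>0$ and all large $\lambda$,
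$$\varphi_{G^\lambda}(M)-\varphi_{F^\lambda}(M)=\frac p2\int g^1_{F^\lambda}\,\mathrm d\mu_\lambda+o(\lambda^{-2})\ge c\lambda^{-2}.$$
Dividing by $W(F^\lambda,G^\lambda)^\beta$ with $\beta>4/(r+2)$ completes the proof. □

## REFERENCES

[1] A. R. Barron: Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory *39* (1993), 930–945.

[2] S. G. Bobkov and F. Götze: Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. Preprint, 2024.

[3] L. Brandolini, L. Colzani, and G. Travaglini: Average decay of Fourier transforms and integer points in polyhedra. Ark. Mat. *35* (1997), 253–275.

[4] G. Carlier, A. Figalli, Q. Mérigot, and Y. Wang: Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.

[5] R. M. Dudley: The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist. *40* (1969), 40–50.

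[6] D. Dũng, V. Temlyakov, and T. Ullrich: Hyperbolic Cross Approximation. Birkhäuser, Cham 2018.

[7] H. Heitsch, W. Römisch, and C. Strugarek: Stability of multistage stochastic programs. SIAM J. Optim. *17* (2006), 511–525.

[8] A. J. Hoffman: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards *49* (1952), 263–265.

[9] L. Hörmander: The Analysis of Linear Partial Differential Operators I. Springer, Berlin 1983.

[10] V. Kaňková: Multistage stochastic programs via autoregressive sequences and individual probability constraints. Kybernetika *44* (2008), 2, 151–170.

[11] V. Kaňková and M. Houda: Empirical estimates in stochastic programming. In: Prague Stochastics 2006, Matfyzpress, Prague 2006, pp. 426–436. (The source of Proposition 2 of [10].)

[12] K. Murota: Discrete Convex Analysis. SIAM, Philadelphia 2003.

[13] G. Ch. Pflug and A. Pichler: A distance for multistage stochastic optimization models. SIAM J. Optim. *22* (2012), 1–23.

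[14] W. Römisch: Stability of stochastic programming problems. In: Stochastic Programming (A. Ruszczyński and A. Shapiro, eds.), Elsevier, Amsterdam 2003, pp. 483–554.

[15] A. Shapiro, D. Dentcheva, and A. Ruszczyński: Lectures on Stochastic Programming. SIAM, Philadelphia 2009.

[16] S. S. Vallander: Calculation of the Wasserstein distance between probability distributions on the line. Theory Probab. Appl. *18* (1973), 784–786.

[17] S. W. Wallace and W. T. Ziemba (eds.): Applications of Stochastic Programming. SIAM and MPS, Philadelphia 2005.

[18] Z. Yang, Z. Chen, and H. Xu: Stability analysis of an integrated multistage stochastic programming and Markov decision process problem. arXiv:2509.22194, 2025.

[19] P. Zipkin: On the structure of lost-sales inventory models. Oper. Res. *56* (2008), 937–944.
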